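\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Asymptotic Refinements of Misspecification-Robust GMM Inference Conditional on the $J$ Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a confidence interval for the two-step GMM pseudo-true value whose coverage error has any prescribed polynomial order, both unconditionally and given the outcome of the $J$ test. Its critical value converges to the normal one. The unconditional bound and the bound given rejection are uniform over the degree of misspecification. For bounded smooth moment functions, the bound given acceptance is uniform over misspecification of size up to $n^{-1/4-\varepsilon}$. Two examples complete the result. The misspecification-robust bootstrap of Lee (2014), whose unconditional error is $O(n^{-2})$, can have a conditional error of exact order $n^{-1/2}$. No interval of root-$n$ length can improve the exponent $1/4$.
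\end{abstract}

\section{Introduction}

This paper constructs a confidence interval (CI) for the generalized method of moments (GMM) that keeps its asymptotic refinements after the $J$ test of Hansen (1982) has been consulted. For the two-step estimator, it strengthens the conclusion of the main theorem of Lee (2014) in three respects: (i) the coverage error has any prescribed polynomial order, (ii) the bound is uniform over the degree of misspecification, and (iii) the refinements hold conditionally on acceptance and on rejection by the $J$ test. The third is the main contribution.

Hall and Horowitz (1996) and Andrews (2002) obtain bootstrap refinements for correctly specified models. Lee (2014) builds on Hall and Inoue (2003) to allow misspecification. His Theorem 1 states that, at a fixed distribution, the symmetric misspecification-robust (MR) bootstrap CI has coverage error $O(n^{-2})$. Later work treats generalized empirical likelihood (Lee, 2016), iterated GMM (Hansen and Lee, 2021), variance corrections (Hwang, Kang, and Lee, 2022), and efficiency and recentering (Kang, 2026). Errors of arbitrary polynomial order are classical for smooth functions of means (Hall, 1983; Withers, 1983; Hall and Martin, 1988), so we claim no novelty for (i) alone. All of these results are unconditional.

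In his conclusion, Lee (2014) asks whether the MR bootstrap works given that the $J$ test accepts. We show that it loses its refinements: under local misspecification its conditional error can be of exact order $n^{-1/2}$. We then restore refinements of every order by letting the critical value depend on the overidentifying residuals. The result extends to acceptance probabilities as small as $\exp(-n^{1/2-\varepsilon})$, and this range is sharp in the exponent.

Three lines of work are closest to ours. First, Guggenberger and Kumar (2012) and de Chaisemartin and D'Haultf\oe uille (2024) study the first-order effects of specification pretests. Second, Terada and Shimodaira (2017) obtain selective $p$-values with error $O(n^{-1})$ for smooth regions in a normal model with known covariance, when the selection probability does not vanish. They also give a separate theory for nearly flat regions. Third, Panigrahi (2018) and Wang, Panigrahi, and He (2024) prove first-order validity after rare randomized selections, for standardized drifts of order $o(n^{1/6})$. Our problem is nonparametric, the selection is not randomized, the drift may be $n^{1/4-\varepsilon}$, and the error has arbitrary order. We know of no earlier higher-order coverage result conditional on the $J$ test.

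Several tools are borrowed. The recursive inversion of an Edgeworth expansion is due to Hall (1983) and Withers (1983), and the stochastic expansions follow Bhattacharya and Ghosh (1978). We use Cram\'er's change of measure, with the exponential tilt familiar from Kitamura and Stutzer (1997), and boundary kernels in the sense of Gasser and M\"uller (1979).

Section 2 motivates conditioning and Section 3 describes the argument informally. Sections 4 and 5 define the statistics and the CI. Section 6 gives the assumptions and the theorem, Section 7 gives two examples, and Section 8 concludes. All proofs are in the Appendix.

\section{Why We Care About Conditioning}

Suppose that estimates are reported only when the $J$ test accepts. The long-run coverage of the reported intervals is then the coverage given acceptance. If a rejected model is reported with a different interpretation, the coverage given rejection matters as well. Fithian, Sun, and Taylor (2014) make this case for selective inference in general.

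An unconditional bound controls only a weighted average of the two conditional errors, and these may cancel. Acceptance also does not establish correct specification. A violation of size $n^{-1/2}$ is accepted with a probability that stays away from zero, and larger violations are accepted occasionally. A conditional guarantee should therefore be uniform over as large a neighborhood of the model as possible.

\section{Outline of the Results}

Let $\phi$ denote the standard normal density in any dimension, $\Phi$ the univariate cdf, and $z=\Phi^{-1}(1-\alpha/2)$. Suppose for this section that there is one overidentifying restriction. Then $J=V^2$, where $V$ is approximately $N(h,1)$ and $h$ is $\sqrt n$ times the standardized misspecification. The test accepts if $|V|\le\kappa$. In Example 1 below, the robust $t$ statistic $T$ satisfies
\[
P(|T|\le z,\,|V|\le\kappa)-(1-\alpha)P(|V|\le\kappa)\approx n^{-1/2}z\phi(z)\{\phi(\kappa+h)-\phi(\kappa-h)\}.
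\]
Since $h$ is not consistently estimable, plugging in an estimate does not remove this error.

Replacing $z$ by $z+n^{-1/2}b(V)$ adds about $2n^{-1/2}\phi(z)\int_{-\kappa}^{\kappa}b(v)\phi(v-h)\,dv$. To cancel the error for every $h$, the function $b$ would have to consist of point masses at $\pm\kappa$. In general, derivatives of point masses are needed too. We replace them by one-sided kernels of width $w$ and high order. The replacement is accurate if $w|h|$ is small, and it moves the critical value by about $n^{-1/2}w^{-2}$ at most. Both quantities can be small when $|h|\ll n^{1/4}$. We repeat this correction order by order, and add a second correction in the rejection region to preserve the unconditional coverage.

\section{Estimators and Test Statistics}

Let $g(X,\theta)\in\R^{L_g}$, $\theta\in\Theta\subset\R^{L_\theta}$, and $r=L_g-L_\theta\ge1$. For a distribution $P$, put $\mu(\theta)=E_Pg(X,\theta)$, $G(X,\theta)=\partial g(X,\theta)/\partial\theta'$, $G(\theta)=E_PG(X,\theta)$, and $\Omega(\theta)=\mathrm{Var}_P\,g(X,\theta)$. The pseudo-true value $\theta_{(1)}$ minimizes $\|\mu(\theta)\|^2$. With $\Omega=\Omega(\theta_{(1)})$ and $W=\Omega^{-1}$, the pseudo-true value $\theta_{(2)}$ minimizes $\mu(\theta)'W\mu(\theta)$. A subscript $j$ on $g$, $\mu$, or $G$ means evaluation at $\theta_{(j)}$, and $H_j$ is half the Hessian of the $j$th criterion at its minimum. A hat means evaluation at the empirical distribution, so $\hat\theta_{(1)}$ and $\hat\theta_{(2)}$ are the estimators of Lee (2014).

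The target $\vartheta=\vartheta(P)$ is a fixed coordinate of $\theta_{(2)}$. The degree of misspecification is $\delta(P)=\|\mu_2\|$. With $e_j=g_j(X)-\mu_j$, the influence functions are
\begin{align*}
\psi_1&=-H_1^{-1}\{G_1'e_1+(G_1(X)-G_1)'\mu_1\},\\
\psi_2&=-H_2^{-1}\Big\{G_2'We_2+(G_2(X)-G_2)'W\mu_2\\
&\hspace{6em}-G_2'W\Big[e_1e_1'-\Omega+\sum_l\frac{\partial\Omega(\theta_{(1)})}{\partial\theta_l}\psi_{1,l}\Big]W\mu_2\Big\}.
\end{align*}
Let $\psi$ be the coordinate of $\psi_2$ corresponding to $\vartheta$, and let $\sigma^2=E_P\psi^2$.\footnote{The variance estimator displayed in Lee (2014) omits the sum over $l$, which is the effect of the first step on the weight matrix. See Hwang, Kang, and Lee (2022) for this term in linear models. It vanishes in both of our examples.} The statistics and the acceptance event are
\[
T=\sqrt n(\hat\vartheta-\vartheta)/\hat\sigma,\qquad J=n\hat\mu_2'\hat W\hat\mu_2,\qquad \cA=\{J\le\kappa^2\},
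\]
where $\kappa>0$ is fixed.

We also need a vector square root of $J$. Fix an $L_g\times r$ matrix $R$ such that $[G_2,R]$ is nonsingular. For a given $G_2$ of full rank, almost every $R$ will do. Put
\[
N_0=\{I-G_2(G_2'G_2)^{-1}G_2'\}R,\qquad N=N_0(N_0'\Omega N_0)^{-1/2},\qquad V=\sqrt n\,\hat N'\hat\mu_2.
\]
Then $N'G_2=0$, $N'\Omega N=I_r$, and $W=WG_2(G_2'WG_2)^{-1}G_2'W+NN'$. Hence $J=\|V\|^2$ whenever the sample first-order condition holds.

\section{The Conditionally Calibrated Confidence Interval}

Fix an integer $s\ge1$ and constants $0<\beta<\gamma<1/4$, and set
\[
w=n^{-\gamma},\qquad \rho=n^{-1/2}w^{-2}=n^{-1/2+2\gamma}.
\]
We write $\Ot(a_n)$ for a quantity that is $O(n^\varepsilon a_n)$ for every $\varepsilon>0$, and $O(n^{-\infty})$ for one that is $O(n^{-a})$ for every $a$.

A \emph{monomial of order $p$} is a product of entries of $g(X,\theta_{(j)})$, $j=1,2$, and of their $\theta$-derivatives of order at most $p$. A \emph{moment} is the expectation of a monomial. An expression has order $p$ if it involves only monomials and moments of order $p$. Let $M$ be a finite vector of moments of order $s+2$, long enough to contain all those used below. Its estimate $\hat M$ consists of sample averages evaluated at the $\hat\theta_{(j)}$. Let $\cM$ be the open set of moment vectors for which $\Omega$ is positive definite, $H_1$, $H_2$, and $[G_2,R]$ are nonsingular, and $\sigma^2>0$.

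A \emph{critical function} has the form
\begin{equation}
c(v,M)=z+\sum_{k=1}^s\rho^kb_k(v,M).\label{crit}
\end{equation}
Here $b_k$ is smooth, has order $k+2$, and may depend on $n$. We require that $b_k$ and each of its $M$-derivatives be $\Ot(1)$ and that $\nabla_vb_k=\Ot(1/w)$, uniformly over $v\in\R^r$ and compact subsets of $\cM$.

The construction uses functions $f_k^U$ and $f_{kj}$ that are coefficients in coverage expansions. They are known functions of their arguments. They are obtained by Taylor expanding formula \eqref{dens} in the Appendix and taking Gaussian integrals of polynomials.

\medskip\noindent\textbf{Step 1: Unconditional calibration.}
For $c^0(M)=z+\sum_{k=1}^sn^{-k/2}c_k(M)$, Lemma \ref{Ledge} gives
\begin{equation}
P(|T|\le c^0(\hat M))=1-\alpha+\sum_{k=1}^sn^{-k/2}\{2\phi(z)c_k(M)+f^U_k(M)\}+\Ot(n^{-(s+1)/2}),\label{unc}
\end{equation}
where $f^U_k$ is determined by $c_1,\dots,c_{k-1}$. Set $c_k=-f_k^U/\{2\phi(z)\}$ recursively. This is the classical inversion. The result is a critical function with coefficients $b_k^0=w^{2k}c_k$.

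\medskip\noindent\textbf{Step 2: Two families of linear operators.}
Let $A$ and $D$ be the closed balls in $\R^r$ with center zero and radii $\kappa$ and $2\kappa$. In this step and the next, $j$ is a multi-index with $|j|\le2s$.

Fix an integer $m\ge2s$ with $(\gamma-\beta)(m+1)\ge(s+1)/2$, and a smooth nonzero $\varpi\ge0$ supported in the unit ball. For $\nu\in A$, let $k_j(y;\nu)$ be $\varpi(y+2\nu/\kappa)$ times the polynomial in $y$ of degree at most $m$ for which
\[
\int k_j(y;\nu)\,y^i\,dy=j!\,\one\{i=j\},\qquad|i|\le m.
\]
Define
\[
K_jf(v)=w^{-r}\int_Ak_j\big((v-\nu)/w;\nu\big)f(\nu)\,d\nu.
\]
Next, fix a smooth $\tilde\varpi\ge0$ that is supported in the interior of $D\setminus A$ and is at least one on some cube. Let $m_n=\lceil\log n/\sqrt{\log\log n}\,\rceil$. Define $L_jf$ as $\tilde\varpi$ times the polynomial of degree at most $m_n$ for which
\[
\int(L_jf)\,\pi\,dv=w^{|j|}\int_Df\,\partial^j\pi\,dv\quad\text{for all polynomials $\pi$ of degree at most $m_n$.}
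\]
Both definitions are linear systems with positive definite Gram matrices. The operators act on $v$, with $M$ held fixed.

\medskip\noindent\textbf{Step 3: Conditional calibration.}
For $\cB\in\{A,D\}$, Lemmas \ref{Ltilt} and \ref{Ledge} show that the coverage error of \eqref{crit} on $\{V\in\cB\}$ is, up to a positive factor and a remainder,
\begin{equation}
\cE_\cB(c)=\sum_{k=1}^s\rho^k\int_\cB e^{h'v}\Big\{2\phi(z)\phi(v)b_k(v,M)+\sum_{|j|\le2k}(wh)^jf_{kj}(v,M)\Big\}dv.\label{err}
\end{equation}
The vector $h$ is the unknown drift. The functions $f_{kj}$ do not involve $h$ and are determined by $b_1,\dots,b_{k-1}$. Let $f^0_{kj}$ denote those belonging to $c^0$. For $k=1,\dots,s$ in turn, set
\begin{equation}
\begin{split}
d_k^{\rm in}&=-K_0\big[2\phi(z)\phi(\cdot)b_k^0\big]-\sum_jK_jf_{kj},\\
d_k^{\rm out}&=-L_0d_k^{\rm in}-\sum_jL_j\big(f_{kj}-f_{kj}^0\big),\\
b_k&=b_k^0+\frac{d_k^{\rm in}+d_k^{\rm out}}{2\phi(z)\phi(v)}.
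\end{split}\label{rec}
\end{equation}
Let $\hat c=c(V,\hat M)$, or $\hat c=z$ if this is undefined or negative. The interval is
\[
CI=\big[\hat\vartheta\pm\hat c\,\hat\sigma/\sqrt n\,\big].
\]
It is not randomized, and it changes neither the estimator nor the $J$ test. Any convention may be used on samples where $\hat\vartheta$ or $\hat\sigma$ is undefined.

\section{Main Result}

\subsection{Assumptions}

\begin{assumption}\label{A1}
The observations are iid with distribution $P$ in a class $\cP$.
\end{assumption}

\begin{assumption}\label{A2}
(a) $\Theta$ is compact, and an open set $\Theta_0\subset\Theta$ contains a ball of fixed radius around $\theta_{(j)}(P)$ for $j=1,2$ and all $P\in\cP$.
(b) There is $B(X)\ge1$ with $\sup_{\cP}E_PB^q<\infty$ for every $q$, such that $g(X,\cdot)$ is bounded by $B(X)$ and is $B(X)$-Lipschitz on $\Theta$.
(c) On $\Theta_0$, $g(X,\cdot)$ has $d=2s+3$ continuous derivatives, all bounded by $B(X)$.
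\end{assumption}

\begin{assumption}\label{A3}
(a) For $j=1,2$ and each $\varepsilon>0$, the $j$th criterion exceeds its minimum on $\{\|\theta-\theta_{(j)}\|\ge\varepsilon\}$ by an amount bounded away from zero over $\cP$.
(b) The smallest singular values of $\Omega$, $H_1$, $H_2$, and $[G_2,R]$, and the variance $\sigma^2$, are bounded away from zero over $\cP$.
\end{assumption}

\begin{assumption}\label{A4}
For each finite vector $F$ of monomials of order $d$, there is $\varepsilon>0$ such that
\[
\big|E_P\exp\{\ii t(\zeta+a'F)\}\big|\le1-\varepsilon
\]
for all $P\in\cP$, $|t|\ge1$, and $\|a\|\le\varepsilon$, whenever $\zeta=\psi$ or $\zeta=e'g_2(X)$ with $\|e\|=1$.
\end{assumption}

Assumptions \ref{A1}--\ref{A3} are uniform counterparts of those in Lee (2014). For $s=4$ they use eleven derivatives, as he does. They do not require $\delta(P)$ to be small.

Assumption \ref{A4} is a partial Cram\'er condition; see Bai and Rao (1991) for a different one. It is not nested with Lee's condition. It involves products of higher degree, as the robust variance estimator itself does. On the other hand, it restricts only directions near $\psi$ and $g$, so $F$ may have constant, collinear, or discrete entries. This matters for uniformity, because the monomials at $\theta_{(1)}$ and $\theta_{(2)}$ coincide under correct specification.

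The following is sufficient for Assumption \ref{A4} if it holds uniformly: $X$ has a density bounded below on a cube, the monomials have bounded first and second $X$-derivatives there, and $\|\nabla_X\zeta\|$ is bounded below at some point of the cube. Indeed, one partial derivative of $\zeta+a'F$ then stays away from zero on a subcube of fixed size. Given the other coordinates, the law of $\zeta+a'F$ thus has a uniform component on an interval of fixed length.

\subsection{Asymptotic Refinements Conditional on the $J$ Test}

Let $\cC=\{\vartheta(P)\in CI\}$. Under the null hypothesis, its complement is the rejection event of the symmetric $t$ test with critical value $\hat c$.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A4} be satisfied.
\begin{itemize}
\item[(a)] Uniformly over $P\in\cP$,
\begin{gather*}
P(\cC)=1-\alpha+\Ot(\rho^{s+1}),\qquad P(\cC\mid\cA^c)=1-\alpha+\Ot(\rho^{s+1}),\\
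P(\cC\cap\cA)=(1-\alpha)P(\cA)+\Ot(\rho^{s+1}).
\end{gather*}
\item[(b)] Suppose also that $B$ is constant and $\beta r<(s+1)(1/2-2\gamma)$. Uniformly over $P\in\cP$ with $\delta(P)\le n^{\beta-1/2}$,
\[
P(\cC\mid\cA)=1-\alpha+\Ot(n^{\beta r}\rho^{s+1}).
\]
\item[(c)] Uniformly over $\cP$, we have $\hat c=z+\Ot(\rho)$ and $\hat\sigma=\sigma+o(1)$ outside an event of probability $O(n^{-\infty})$. In the setting of (b), this also holds conditionally on $\cA$.
\end{itemize}
\end{theorem}

With $s=4$ and $\gamma<1/20$, the errors in (a) are $\Ot(n^{-5/2+10\gamma})=o(n^{-2})$. The same rate holds given $\cA$ whenever $P(\cA)$ is bounded below, as it is under correct specification and local misspecification. Boundedness of $g$ is not needed for this.

If the assumptions hold for every $d$, then for any $\beta<1/4$ and any $K$ a large $s$ makes the errors in (a) and (b) $O(n^{-K})$. Part (b) does not follow from (a), because $P(\cA)$ can be as small as $\exp(-n^{2\beta}/C)$. By (c), the interval has the same length as the MR asymptotic CI to first order.

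Step 1 applies without change to the one-step estimator, with $\psi_1$ in place of $\psi_2$, and gives the unconditional error $\Ot(n^{-(s+1)/2})$. The conditional statements do not carry over. The one-step $t$ statistic is in general correlated with $V$ in the limit, so a critical value tending to $z$ fails at first order for some drift.

\section{Examples}

\subsection{Example 1: The MR Bootstrap Loses Its Refinements}

Let $X=(X^a,X^b)'$, $g(X,\theta)=(X^a-\theta,\;X^b-\theta^2/2)'$, and $\Theta=[-1,1]$. Let $P_n$ be the normal distribution with mean $(0,h/\sqrt n)'$ and identity covariance, for a fixed $h>0$. Then $\vartheta(P_n)=0$ for large $n$. Write $CI^*_{MR}$ for the symmetric MR bootstrap CI of Lee (2014) based on the two-step estimator, and put $\Pi(h)=\Phi(\kappa-h)-\Phi(-\kappa-h)$.

\begin{proposition}\label{P1}
In Example 1,
\[
P_n(\vartheta\in CI^*_{MR}\mid\cA)=1-\alpha+\frac{z\phi(z)}{\sqrt n}\,\frac{\Pi'(h)}{\Pi(h)}+\Ot(n^{-1}),
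\]
and $\Pi'(h)<0$. The same expansion holds with the normal critical value.
\end{proposition}

The bootstrap therefore undercovers, and it does not improve on the asymptotic CI at this order. The source of the error is the curvature of the model, as in the conditional analysis of Efron and Hinkley (1978).

\subsection{Example 2: The Exponent $1/4$ Is Sharp}

Take the data combination model of Lee (2014, Section 7.1), $g(X,\theta)=(X^a,\;X^b-\theta)'$, with $\Theta=[-4,4]$. Under $P_0$, let $X^a$ be uniform on $[-\sqrt3,\sqrt3]$ and let $X^b=(X^a)^2-1+e$, where $e$ is independent of $X^a$ and uniform on $[-1,1]$. Let $dP_\lambda/dP_0$ be proportional to $\exp(\lambda X^a)$, and let $\cP=\{P_\lambda:|\lambda|\le\lambda_0\}$ for a small $\lambda_0$. Assumptions \ref{A1}--\ref{A4} hold for every $s$, with constant $B$ and $R=(1,0)'$. For Assumption \ref{A4}, use the sufficient condition in the coordinates $(X^a,e)$.

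\begin{proposition}\label{P2}
In Example 2, let $n^{1/4}\delta_n\to\infty$ and $L<\infty$. For every sequence of possibly randomized intervals $I_n$,
\[
\inf_{P\in\cP:\ \delta(P)\le\delta_n}P\big(\vartheta(P)\in I_n,\ \mathrm{length}(I_n)\le L/\sqrt n\ \big|\ \cA\big)\to0.
\]
\end{proposition}

Conditional refinements of every order are thus available up to misspecification $n^{-1/4-\varepsilon}$. Beyond $n^{-1/4}$, even first-order validity is impossible at root-$n$ length. The reason is that an accepted sample lies near the boundary of the acceptance region and says little about the size of the violation. A related effect underlies the long selective intervals found by Kivaranovic and Leeb (2021).

\section{Conclusion}

The refinements of the MR bootstrap do not survive conditioning on the $J$ test. A vanishing adjustment of the critical value gives conditional refinements of every order, over a range of misspecification that is optimal in the exponent. The adjustment is computed from sample moments rather than by resampling. Our results are asymptotic, and the constants may grow quickly with $s$. The choice of $s$ and $w$ in finite samples is left open, as is the boundary case $\delta(P)\asymp n^{-1/4}$.

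\appendix
\section{Appendix: Lemmas and Proofs}

Throughout, $n$ is large and all bounds are uniform over the distributions considered. The moment vectors of these distributions lie in a compact subset of $\cM$.

Given a base distribution $P$, let $F$ be a sufficiently long finite vector of monomials at its pseudo-true values. Let $q$ exceed the number of factors in every monomial used. For another distribution $\tilde P$, put $\Delta=E_{\tilde P}F-E_PF$. Call $\tilde P$ \emph{close} to $P$ if
\[
E_{\tilde P}B^q\le C_1,\qquad \|\Delta\|+\sup_\theta\|E_{\tilde P}g(X,\theta)-E_Pg(X,\theta)\|\le\varepsilon_1,
\]
where $C_1$ is large and then $\varepsilon_1$ is small. Let $x=n^{-1/2}\sum_i\{F(X_i)-E_PF\}$. Let $E_1$ be the event that the empirical distribution is close to $P$ and $\|x\|\le n^{1/4}$, and let $E_2=E_1\cap\{\|x\|\le\log n\}$.

If $B^q\le n^{1/4}$ almost surely, Bernstein's inequality and a finite net in $\Theta$ give
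\begin{equation}
P(E_1^c)\le Ce^{-\sqrt n/C},\qquad E_Pe^{2\|x\|}\le C,\qquad P(E_2^c)=O(n^{-\infty}).\label{bern}
\end{equation}
The last bound also holds without this restriction. Indeed, conditioning each observation on $B^q\le n^{1/4}$ changes the law of the sample, and each expectation used, by $O(n^{-\infty})$.

\subsection{Proof of Theorem 1}

Suppose $b_1,\dots,b_{k-1}$ meet the requirements on a critical function. By Lemmas \ref{Ltilt} and \ref{Ledge}, $f_{kj}$ has order $k+2$, and it and its $M$-derivatives are $\Ot(1)$ on $D$. The operators $K_j$ and $L_j$ commute with $M$-derivatives, so by Lemma \ref{Lop} the function $b_k$ in \eqref{rec} meets the requirements too. Each step adds finitely many moments to $M$. Thus $c$ is a critical function, and $c=c^0$ for $v\notin D$. Let $\cC_0=\{|T|\le c^0(\hat M)\}$. By \eqref{unc},
\begin{equation}
P(\cC_0)=1-\alpha+\Ot(n^{-(s+1)/2})\quad\text{uniformly over }\cP.\label{base}
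\end{equation}

\emph{Large misspecification.} Let $\delta(P)>n^{\beta-1/2}$. Then $\|N'\mu_2\|^2=\mu_2'W\mu_2\ge\delta(P)^2/C$. By Lemma \ref{Lexp}, on $E_1$,
\begin{equation}
\|V-\sqrt nN'\mu_2\|\le C\|x\|.\label{Vfar}
\end{equation}
Hence $\|V\|>2\kappa$ on $E_2$. It follows that $P(\cA)=O(n^{-\infty})$ and that $\cC$ agrees with $\cC_0$ on $E_2$. This proves the first and third claims of (a) for such $P$.

\emph{Small misspecification.} Let $\delta(P)\le n^{\beta-1/2}$, and take $Q$, $Z$, $\eta$, $h$, and $C_n$ from Lemma \ref{Ltilt}. Apply Lemma \ref{Ltilt}(b) and then Lemma \ref{Ledge} under $Q$. With \eqref{err} evaluated at the moments of $Q$, we obtain
\begin{align}
E_Q\big[e^{\eta'Z}\one_\cA(\one_\cC-1+\alpha)\big]&=\cE_A(c)+\Ot(\rho^{s+1})e^{\kappa\|h\|},\label{e1}\\
E_Q\big[e^{\eta'Z}(\one_\cC-\one_{\cC_0})\big]&=\cE_D(c)-\cE_D(c^0)+\Ot(\rho^{s+1})e^{2\kappa\|h\|},\label{e2}\\
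E_Q\big[e^{\eta'Z}\one_\cA\big]&=(1+o(1))\int_Ae^{h'v}\phi(v)\,dv+\Ot(\rho^{s+1})e^{\kappa\|h\|}.\label{e3}
\end{align}
On $A$, the expression in braces in \eqref{err} is
\[
2\phi(z)\phi(v)b_k^0+d_k^{\rm in}+\sum_j(wh)^jf_{kj}.
\]
By \eqref{rec}, Lemma \ref{Lop}(a), the bound $w\|h\|\le Cn^{\beta-\gamma}$, and the choice of $m$,
\begin{equation}
\cE_A(c)=\Ot(n^{-(s+1)/2})e^{\kappa\|h\|}.\label{e4}
\end{equation}
On $D$, the difference between the braces for $c$ and for $c^0$ is
\[
d_k^{\rm in}+d_k^{\rm out}+\sum_j(wh)^j(f_{kj}-f^0_{kj}).
\]
By \eqref{rec} and Lemma \ref{Lop}(b), $\cE_D(c)-\cE_D(c^0)=O(n^{-\infty})e^{\|h\|^2/4}$. Now multiply \eqref{e1} and \eqref{e2} by $C_n\le e^{-\|h\|^2/3}$. Lemma \ref{Ltilt}(a) and \eqref{base} give the third and first claims of (a).

\emph{Conditioning on rejection.} The second claim of (a) follows by subtraction if $P(\cA^c)$ is bounded below. Suppose instead that $P(\cA^c)\to0$ along a sequence. By \eqref{Vfar}, $\sqrt n\,\delta(P)$ is bounded. Then $\eta$ is bounded and $C_n$ is bounded below. Under $Q$, $Z$ is bounded in probability and $J$ converges in law to $\chi^2_r$. Lemma \ref{Ltilt}(a) then keeps $P(\cA^c)$ away from zero, a contradiction.

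\emph{Part (b).} For constant $B$, Lemma \ref{Ltilt}(a) is exact. So $P(\cC\mid\cA)-1+\alpha$ is the ratio of \eqref{e1} to \eqref{e3}. The set $A$ contains a ball of radius $\kappa/(1+\|h\|)$ on which $h'v\ge\kappa\|h\|-2\kappa$. Since $n^{\beta r}\rho^{s+1}$ is a negative power of $n$, \eqref{e3} is at least $n^{-\beta r}e^{\kappa\|h\|}/C$. Together with \eqref{e4}, this proves (b).

\emph{Part (c).} On $E_1$ we have $\hat M=M+o(1)$, which gives both approximations. For the conditional claim, use $E_1$ with base $Q$, whose moments differ from those of $P$ by $o(1)$. Lemma \ref{Ltilt}(b) and the lower bound on \eqref{e3} give $P(E_1^c\mid\cA)=O(n^{-\infty})$. \qed

\subsection{Lemmas}

Lemma \ref{Lexp} is the usual stochastic expansion, with a count of the derivatives used.

\begin{lemma}\label{Lexp}
Let $S$ be a smooth function on $\cM$ of order $p\ge1$, or let $S=\theta_{(j)}$ and $p=1$. Let $L\ge1$ and $L+p+1\le d$. For $\tilde P$ close to $P$,
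\[
S(\tilde P)-S(P)=\sum_{l=1}^LS_l(\Delta)+O(\|\Delta\|^{L+1}).
\]
Here $S_l$ is a homogeneous polynomial of degree $l$ whose coefficients are smooth functions of the moments of $P$. Its variables and coefficients have order $p+l$.
\end{lemma}

\begin{proof}
For small $\varepsilon_1$, Assumptions \ref{A2} and \ref{A3} place $\theta_{(1)}(\tilde P)$, then the weight matrix, and then $\theta_{(2)}(\tilde P)$ arbitrarily near their values at $P$. So both first-order conditions hold at $\tilde P$. They are smooth functions of moments of order one. Their Jacobian in $(\theta_{(1)},\theta_{(2)})$ at $P$ is block triangular, with diagonal blocks $H_1$ and $H_2$. Let $\tau$ be the change in $(\theta_{(1)},\theta_{(2)})$. Taylor's theorem gives $\|\tau\|\le C(\|\Delta\|+\|\tau\|^2)$, and so $\|\tau\|\le C\|\Delta\|$.

If $F_0$ is a monomial of order $p$, its $\tilde P$-mean at the new parameter values is
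\[
\sum_{|i|\le L}\frac{\tau^i}{i!}E_{\tilde P}\,\partial^iF_0+O(\|\tau\|^{L+1}),
\]
where the remainder is controlled by $E_{\tilde P}B^q$. Each expectation is a linear combination of moments of $P$ and entries of $\Delta$, all of order $p+|i|$. Insert this in the first-order conditions, solve for the term linear in $\tau$, and substitute the result into itself $L$ times. This proves the claim for $\theta_{(j)}$. Substituting that expansion in the display and expanding $S$ proves the rest.
\end{proof}

In particular, on $E_1$,
\begin{equation}
\begin{split}
T&=\sum_{k=0}^sn^{-k/2}T_k(x)+O(n^{-(s+1)/2}\|x\|^{s+2}),\\
\hat M&=M+\sum_{k=1}^sn^{-k/2}M_k(x)+O(n^{-(s+1)/2}\|x\|^{s+1}),
\end{split}\label{stoch}
\end{equation}
where $T_k$ is homogeneous of degree $k+1$ and has order $k+2$. The second line is where $d=2s+3$ is needed.

If the base distribution is correctly specified at $\theta_0$, then $V$ has an expansion like that of $T$, with terms $V_k$. Let $Z=n^{-1/2}\sum_ig(X_i,\theta_0)$ and $G=G(\theta_0)$. Then $V_0=N'Z$, and $T_0$ is a coordinate of $-(G'WG)^{-1}G'WZ/\sigma$. Hence $(T_0,V_0)$ has identity covariance.

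Lemma \ref{Ltilt} moves the calculation to a correctly specified distribution with the same target.

\begin{lemma}\label{Ltilt}
Let $P\in\cP$, $\delta(P)\le n^{\beta-1/2}$, $\theta_0=\theta_{(2)}(P)$, and $Z=n^{-1/2}\sum_ig(X_i,\theta_0)$. There is a distribution $Q$ with $E_Qg(X,\theta_0)=0$ that satisfies Assumptions \ref{A2}--\ref{A4} with constants free of $P$ and $n$. There are also $\eta\in\R^{L_g}$ and $h\in\R^r$, with norms at most $C\sqrt n\,\delta(P)+o(1)$, such that the following hold for all statistics $|S|\le1$.
\begin{itemize}
\item[(a)] $E_PS=C_nE_Q[e^{\eta'Z}S]+O(n^{-\infty})$, where $\frac12e^{-C\|\eta\|^2}\le C_n\le e^{-\|h\|^2/3}$. The remainder is zero if $B$ is constant.
\item[(b)] Define $x$, $E_1$, and $E_2$ with base $Q$. Then $E_Q[e^{\eta'Z};E_1^c]=O(n^{-\infty})$. If $S=0$ on $E_1\cap\{\|V\|>\kappa_0\}$, then
\[
E_Q[e^{\eta'Z}S]=E_Q[p(x)e^{h'V}S;E_2]+\Ot(\rho^{s+1})e^{\kappa_0\|h\|},
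\]
where $p=1+\sum_{k=1}^s\rho^kp_k$. Each $p_k$ is a polynomial in $(x,w,wh)$ of order $k+2$ and of degree at most $2k$ in $wh$. Its coefficients are smooth functions of the moments of $Q$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $g=g(X,\theta_0)$, and let $P'$ be $P$ conditioned on $B^q\le n^{1/4}$. The first criterion at $\theta_0$ equals $\delta(P)^2=o(1)$, so $\theta_{(1)}(P)-\theta_0\to0$. Thus $\mathrm{Var}_P\,g$ is uniformly nonsingular. The convex function $\lambda\mapsto E_{P'}e^{-\lambda'g}$ has a gradient of norm $\delta(P)+O(n^{-\infty})$ at zero, and its Hessian is bounded below on $\|\lambda\|\le n^{-1/4}$. It therefore has a minimizer with $\|\lambda\|\le C\delta(P)+O(n^{-\infty})$. Let $dQ/dP'$ be proportional to $e^{-\lambda'g}$. Then $E_Qg=0$, and $dQ/dP'=1+o(1)$ uniformly.

Assumption \ref{A2}(b,c) passes to $Q$, and $\sup_\theta\|E_Qg(X,\theta)-E_Pg(X,\theta)\|\to0$. In a small fixed ball around $\theta_0$, the rank condition gives $\|E_Qg(X,\theta)\|\ge\|\theta-\theta_0\|/C$. Outside this ball the norm is bounded below, by Assumption \ref{A3}(a) for $P$. So both pseudo-true values of $Q$ equal $\theta_0$. In the rest of the proof, $G$, $\Omega$, $W$, and $N$ refer to $Q$. We have $H_1=G'G$ and $H_2=G'WG$, and $\sigma^2$ is a diagonal entry of $(G'WG)^{-1}$. Hence Assumption \ref{A3} holds. Assumption \ref{A4} for $\zeta=e'g$ is inherited because $Q-P\to0$ in total variation. Every characteristic function $\varphi$ satisfies
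\begin{equation}
1-|\varphi(2t)|^2\le4(1-|\varphi(t)|^2),\label{dbl}
\end{equation}
so the range $|t|\ge1$ can be replaced by $|t|\ge t_0$ for any fixed $t_0>0$. This also covers $\psi$, which under $Q$ is a linear combination of the entries of $g$.

(a) Put $\eta=\sqrt n\lambda$ and write uniquely $\eta=Nh+WGa$. Then $\eta'\Omega\eta\ge\|h\|^2$. The identity holds with $C_n=1/E_Qe^{\eta'Z}$. Since $\lambda'g=o(1)$ uniformly, $\log E_Qe^{\eta'Z}=(\frac12+o(1))\eta'\Omega\eta$, which gives the bounds on $C_n$. If $B$ is constant, then $P'=P$.

(b) We first express $a$ in terms of $h$. Apply Lemma \ref{Lexp} to $\theta_{(2)}$, with base $Q$ and $\tilde P=P$. The left side is zero, and
\[
\Delta=E_Q[Fe^{\lambda'g}]/E_Qe^{\lambda'g}-E_QF+O(n^{-\infty}).
\]
Expand $\Delta$ in $\lambda$. The term of the lemma that is linear in $\lambda$ is $-(G'WG)^{-1}G'\lambda=-a/\sqrt n$. So $a/\sqrt n$ is a polynomial in $\lambda$ with terms of degrees $2,\dots,s+1$, up to $O(\|\lambda\|^{s+2})+O(n^{-\infty})$. Substitute $\lambda=(Nh+WGa)/\sqrt n$ repeatedly and use $\|\eta\|\le1/w$. This gives
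\[
a=\sum_{k=1}^sn^{-k/2}a_k(h)+O(\rho^{s+1}),
\]
where $a_k$ is homogeneous of degree $k+1$ and has order $k+2$. In particular $a=O(\rho)$.

Next,
\begin{equation}
\eta'Z-h'V=h'(N'Z-V)+a'G'WZ.\label{expo}
\end{equation}
On $E_1$, the absolute value of \eqref{expo} is at most $C\|h\|n^{-1/2}\|x\|^2+C\rho\|x\|\le\|x\|$, because $\|h\|=o(n^{1/4})$. We now split the expectation in three, using \eqref{bern} under $Q$.

On $E_1^c$, use the Cauchy--Schwarz inequality and $E_Qe^{2\eta'Z}\le\exp(Cn^{2\beta})$. Since $2\beta<1/2$, the contribution is $O(n^{-\infty})$. On $E_1\setminus E_2$, the contribution is at most $e^{\kappa_0\|h\|}E_Q[e^{\|x\|};E_2^c]=O(n^{-\infty})e^{\kappa_0\|h\|}$. On $E_2$, \eqref{expo} equals
\[
\sum_{k=1}^s\rho^k\big\{-w^{2k-1}(wh)'V_k(x)+w^{k-1}a_k(wh)'G'WZ\big\}+\Ot(\rho^{s+1}).
\]
The $k$th term has degree at most $k+1\le2k$ in $wh$. Expanding the exponential in $\rho$ defines $p$ and completes the proof.
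\end{proof}

Lemma \ref{Ledge} is the Edgeworth expansion. We prove it directly, since the covariance of $x$ may be singular and the critical function varies rapidly in $v$.

\begin{lemma}\label{Ledge}
Let the base distribution be correctly specified and satisfy Assumptions \ref{A2}--\ref{A4}. Let $c$ be a critical function, $\|h\|\le1/w$, and $\cB=\{\|v\|\le\kappa_0\}$. Let $p=1+\sum_{k=1}^s\rho^kp_k(x)$, where $p_k$ is a polynomial of fixed degree and order $k+2$ with bounded coefficients. Up to errors $\Ot(\rho^{s+1})e^{\kappa_0\|h\|}$,
\begin{align*}
&E\big[pe^{h'V}\one\{V\in\cB\};E_2\big]=(1+\Ot(\rho))\int_\cB e^{h'v}\phi(v)\,dv,\\
&E\big[pe^{h'V}\one\{V\in\cB\}\big(\one\{|T|\le c(V,\hat M)\}-1+\alpha\big);E_2\big]\\
&\hspace{6em}=\sum_{k=1}^s\rho^k\int_\cB e^{h'v}\{2\phi(z)\phi(v)b_k(v,M)+f_k(v)\}\,dv.
\end{align*}
Here $f_k/\phi$ is a polynomial in $v$, $w$, and the values at $(v,M)$ of $b_1,\dots,b_{k-1}$ and their $M$-derivatives. It is affine in the coefficients of $p_1,\dots,p_k$. Its remaining coefficients are smooth functions of moments of order $k+2$.

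For any $P\in\cP$, the same statement holds with $V$, $v$, $h$, and $\cB$ deleted and with $p=1$ and $w=1$.
\end{lemma}

The last assertion is \eqref{unc}. With $p$ from Lemma \ref{Ltilt}, the first part gives $f_k=\sum_{|j|\le2k}(wh)^jf_{kj}$, which defines the $f_{kj}$ in \eqref{err}. Their formulas are smooth on all of $\cM$, and we use them there.

\begin{proof}
We prove the first part. For the last assertion, delete $V$ throughout and use $\zeta=\psi$ in Assumption \ref{A4}.

\emph{Step 1: Coordinates.} Let $y=(T_0,V_0)$ and $u=x-\mathrm{Cov}(x,y)y$. Then $\mathrm{Var}\,y=I$ and $\mathrm{Cov}(u,y)=0$. Regard polynomials in $x$ as polynomials in the free variables $(y,u)$. Let $Y^\circ=y+\sum_{k=1}^sn^{-k/2}(T_k,V_k)$ and $M^\circ$ be the polynomial expansions of $(T,V)$ and $\hat M$.

On $E_2$ we have $c>0$, so $\one\{|T|\le c\}=\one\{T-c\le0\}-\one\{T+c<0\}$. It therefore suffices to expand $E[p\Lambda(\Gamma);E_2]$, where
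\[
\Gamma=(T\mp c(V,\hat M),V),\qquad\Lambda(t,v)=\one\{t\in I,\,v\in\cB\}\,e^{h'v-\kappa_0\|h\|},
\]
and $I$ is a half-line or $\R$. We treat the upper sign; for the other, replace $c$ by $-c$. Define $\Gamma^\circ(y,u)$ like $\Gamma$, using $Y^\circ$ and $M^\circ$.

Let $\ell=C_0\log n$, with $C_0$ so large that $\|(y,u)\|\le\ell/2$ on $E_2$. Let $0\le\chi\le1$ be a smooth cutoff with bounded derivatives, equal to one on $\|(y,u)\|\le\ell$ and to zero outside radius $2\ell$. Let $\iota$ be the first unit vector. For $\omega=(t,v)$, the equation $\Gamma^\circ(y,u)=\omega$ is equivalent to
\begin{equation}
y=\omega+c(v,M^\circ(y,u))\,\iota-\{Y^\circ(y,u)-y\}.\label{fix}
\end{equation}
For $\|\omega\|,\|u\|\le3\ell$, the right side is a contraction of $\{\|y\|\le4\ell\}$. Its fixed point $y(\omega,u)$ is smooth in $u$, and every $u$-derivative is $\Ot(n^{-1/2})$.

The matrix $\partial_y\Gamma^\circ$ is the product of the unit triangular matrix $I-\iota(0,\nabla_vc')$ and the matrix $\partial_yY^\circ-\iota\,\partial_Mc\,\partial_yM^\circ$. Hence $dy=\cJ\,d\omega$, where
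\[
\cJ=1/\det(\partial_yY^\circ-\iota\,\partial_Mc\,\partial_yM^\circ).
\]
Neither \eqref{fix} nor $\cJ$ contains a $v$-derivative of $c$.

\emph{Step 2: Fourier decay outside a cone.} In this step and the next, $\Lambda$ is any measurable function with $|\Lambda|\le1$. Put $\Psi=\chi p\Lambda(\Gamma^\circ)$. For $\xi=(\xi_y,\xi_u)$, its Fourier transform is
\[
\hat\Psi(\xi)=\int_{\|\omega\|\le3\ell}\Lambda(\omega)\int e^{-\ii\{\xi_y'y(\omega,u)+\xi_u'u\}}\,(\chi p\cJ)(y(\omega,u),u)\,du\,d\omega.
\]
Fix a small $\varepsilon_0>0$ and call $\{\|\xi_u\|\le\varepsilon_0\|\xi_y\|\}$ the cone. Outside the cone, the phase divided by $\|\xi_u\|$ has a $u$-gradient of norm at least $1/2$, and its $u$-derivatives are bounded. The amplitude has $u$-derivatives $\Ot(1)$ and a support of volume $\Ot(1)$. Repeated integration by parts in $u$ gives, for each fixed $L$,
\begin{equation}
|\hat\Psi(\xi)|\le\Ot(1)\,\|\xi\|^{-L}\quad\text{outside the cone.}\label{decay}
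\end{equation}
Also, $\hat\Psi=\Ot(1)$ everywhere.

\emph{Step 3: A smoothed expansion.} Let $\varphi_n$ be the characteristic function of $(y,u)$, and let $U\sim N(0,\mathrm{Var}\,u)$. Let $\mathcal K_l$ be the $l$th cumulant form of one summand of $(y,u)$. Expand $\exp\{\sum_{l=3}^{s+2}n^{1-l/2}\mathcal K_l(\ii\xi)/l!\}$ through $n^{-s/2}$, and write the result as $\sum_{i,i'}\pi_{ii'}(\ii\xi_y)^i(\ii\xi_u)^{i'}$. Let $\tilde\varphi_n(\xi)$ be this polynomial times $e^{-\|\xi_y\|^2/2}Ee^{\ii\xi_u'U}$. For $0<\varepsilon<1/6$, Taylor's theorem gives
\begin{equation}
|\varphi_n(\xi)-\tilde\varphi_n(\xi)|\le Cn^{-(s+1)/2}(1+\|\xi\|)^{3s+3},\qquad\|\xi\|\le n^\varepsilon.\label{low}
\end{equation}

In the cone, one summand of $\xi_y'y+\xi_u'u$ has variance at least $\|\xi_y\|^2$ and third absolute moment at most $C\|\xi_y\|^3$. Up to a constant, it has the form $t(\zeta+a'F)$, with $t\asymp\|\xi\|$ and $\|a\|\le C\varepsilon_0$. Use Taylor's theorem for $\|\xi\|\le\sqrt n/C$, and Assumption \ref{A4} with \eqref{dbl} for larger $\xi$. We get
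\begin{equation}
|\varphi_n(\xi)|\le\exp\{-\min(\|\xi\|^2,n)/C\}\quad\text{in the cone.}\label{cone}
\end{equation}
The function $\tilde\varphi_n$ has Gaussian decay in the cone and at most polynomial growth elsewhere.

Let $\varrho_n$ be a fixed smooth probability density on the unit ball, rescaled to radius $n^{-s-1}$. Its transform is bounded by one, equals $1+O(n^{-s-1}\|\xi\|)$, and has an $L^1$ norm polynomial in $n$. With $D_0=\dim(y,u)$,
\[
E(\Psi*\varrho_n)(y,u)=(2\pi)^{-D_0}\int\hat\Psi\hat\varrho_n\varphi_n=(2\pi)^{-D_0}\int\hat\Psi\tilde\varphi_n+\Ot(n^{-(s+1)/2}).
\]
Indeed, by \eqref{decay} and \eqref{cone}, the region $\|\xi\|>n^\varepsilon$ contributes $O(n^{-\infty})$ to both integrals. On the remaining region we use \eqref{low}, with $\varepsilon$ arbitrarily small.

By Fourier inversion, the last main term equals
\[
\sum_{i,i'}\pi_{ii'}E\Big[\partial_u^{i'}\int\Psi(y,u)(-\partial)^i\phi(y)\,dy\Big]_{u=U}.
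\]
Changing variables from $y$ to $\omega$ yields
\begin{equation}
E(\Psi*\varrho_n)(y,u)=\int_{\|\omega\|\le3\ell}\Lambda(\omega)\,\mathfrak f_n(\omega)\,d\omega+\Ot(n^{-(s+1)/2}),\label{sm}
\end{equation}
where
\begin{equation}
\mathfrak f_n(\omega)=\sum_{i,i'}\pi_{ii'}\,E\Big[\partial_u^{i'}\Big\{\big(\chi\,p\,\cJ\,(-\partial)^i\phi\big)\big(y(\omega,u),u\big)\Big\}\Big]_{u=U}=\Ot(1).\label{dens}
\end{equation}

\emph{Step 4: Removing the smoothing.} Return to the $\Lambda$ of Step 1. By \eqref{stoch} and $\nabla_vc=\Ot(1/w)$, there is a sequence $\epsilon_n=\Ot(n^{-(s+1)/2}/w)$ with the following property. On $E_2$, it bounds both $\|\Gamma-\Gamma^\circ\|$ and the change in $\Gamma^\circ$ over a distance $n^{-s-1}$. The function $\Lambda$ is $(1/w)$-Lipschitz on $I\times\cB$ and zero elsewhere. So on $E_2$,
\[
p\Lambda(\Gamma)-\Psi*\varrho_n=\Ot(n^{-(s+1)/2}w^{-2}),
\]
unless $\Gamma^\circ$ is within $\epsilon_n$ of the boundary of $I\times\cB$.

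To bound the probability of this exception, apply \eqref{sm} with $p=1$ and with $\Lambda$ replaced by the indicator of the closed $2\epsilon_n$-neighborhood of the boundary. The resulting $\Psi*\varrho_n$ is nonnegative and equals one on the exceptional event. That event therefore has probability $\Ot(n^{-(s+1)/2}/w)$. Since $n^{-(s+1)/2}w^{-2}\le\rho^{s+1}$ and $P(E_2^c)=O(n^{-\infty})$,
\[
E[p\Lambda(\Gamma);E_2]=\int_{\|\omega\|\le3\ell}\Lambda\,\mathfrak f_n\,d\omega+\Ot(\rho^{s+1}).
\]

\emph{Step 5: Expansion in $\rho$.} Write $\rho w^2$ for $n^{-1/2}$ in \eqref{fix} and \eqref{dens}. Treat $\rho$ as a variable between zero and its actual value, holding $w$, $\chi$, the $b_k$, and the $p_k$ fixed. All derivatives of $y(\omega,u)$ and $\cJ$ in $(\rho,u)$ are $\Ot(1)$. At $\rho=0$ we have $y=\omega+z\iota$ and $\cJ=1$. Taylor's theorem gives
\[
\mathfrak f_n(t,v)=\phi(t+z)\phi(v)\Big\{1+\sum_{k=1}^s\rho^kq_k(t,v)\Big\}+\Ot(\rho^{s+1}).
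\]
In the coefficients we have replaced $\chi$ by one, at a cost $O(n^{-\infty})$ by Gaussian tail bounds. The same bounds let us integrate them over all $t\in I$.

Each $q_k$ is a polynomial in $t$ and the quantities listed in the lemma, except for the appearance of $b_k$. At order $\rho^k$, this function enters only through the shift $\rho^kb_k(v,M)\iota$ in \eqref{fix}, and it contributes $b_k\phi'(t+z)\phi(v)$. Integration over $t\le0$ gives $b_k\phi(z)\phi(v)$, and the other sign in $\Gamma$ gives the negative of this. The difference is $2\phi(z)\phi(v)b_k$. The terms of order zero give $(1-\alpha)\phi(v)$.

Finally, by Lemma \ref{Lexp}, a monomial involving a derivative of order $k+2$ enters \eqref{dens} only with a factor $\rho^k$ or smaller. Coordinates of $u$ that do not enter a term are annihilated by $\partial_u$, so their cumulants do not appear in it. Hence $q_k$ has order $k+2$, and it is unchanged if $F$ is lengthened.
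\end{proof}

Lemma \ref{Lop} shows that both operators imitate multiplication by the unknown $(wh)^j$.

\begin{lemma}\label{Lop}
Let $|f|\le1$ on $D$ and $|j|\le2s$.
\begin{itemize}
\item[(a)] $K_jf$ is smooth and supported in $A$, with $|K_jf|+w\|\nabla K_jf\|\le C$. For $w\|h\|\le1$,
\[
\Big|\int e^{h'v}K_jf\,dv-(wh)^j\int_Ae^{h'v}f\,dv\Big|\le C(w\|h\|)^{m+1}e^{\kappa\|h\|}.
\]
\item[(b)] $L_jf$ is smooth and supported in $D\setminus A$, with $|L_jf|+\|\nabla L_jf\|=\Ot(1)$. Uniformly over $h\in\R^r$,
\[
\Big|\int e^{h'v}L_jf\,dv-(wh)^j\int_De^{h'v}f\,dv\Big|=O(n^{-\infty})\,e^{\|h\|^2/4}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The Gram matrix defining $k_j$ is positive definite and continuous in $\nu\in A$. So $k_j$ and its $y$-derivatives are bounded and supported in $\|y\|\le3$, which gives the bounds on $K_jf$. If the kernel is nonzero, then $\|v-(1-2w/\kappa)\nu\|\le w$, and so $\|v\|\le\kappa-w$. Finally,
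\[
\int e^{h'v}K_jf\,dv=\int_Ae^{h'\nu}f(\nu)\int k_j(y;\nu)e^{wh'y}\,dy\,d\nu,
\]
and the inner integral is $(wh)^j+O((w\|h\|)^{m+1})$.

(b) Consider the orthonormal Legendre polynomials of total degree at most $m_n$ on the cube where $\tilde\varpi\ge1$. They and their derivatives of order at most $2s$ are bounded on $D$ by $C^{m_n}$. Hence every polynomial $\pi$ of degree at most $m_n$ satisfies
\[
\sup_D|\partial^j\pi|\le C^{m_n}\Big(\int\pi^2\tilde\varpi\Big)^{1/2}.
\]
The polynomial defining $L_jf$ therefore represents a functional of norm at most $C^{m_n}$ on this subspace of $L^2(\tilde\varpi)$. Applying the display to it gives $|L_jf|+\|\nabla L_jf\|\le C^{m_n}=\Ot(1)$.

Let $\pi$ be the Taylor polynomial of $e^{h'v}$ of degree $m_n$, for which the defining identity is exact. On $D$, the remainder $e^{h'v}-\pi(v)$ and its derivatives of order at most $2s$ are bounded by $C^{m_n}\|h\|^{m_n+1}e^{2\kappa\|h\|}/m_n!$. Also $\|h\|^{m_n+1}\le C^{m_n}(m_n!)^{1/2}e^{\|h\|^2/8}$. So the error is at most $C^{m_n}(m_n!)^{-1/2}e^{\|h\|^2/4}$. The claim follows because $m_n\log m_n/\log n\to\infty$.
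\end{proof}

\subsection{Proofs of the Propositions}

\noindent\textit{Proof of Proposition \ref{P1}.}
We use Theorem 5.1 of Hall (1992), in the following form. Consider a studentized smooth function of the mean of a fixed distribution that has all moments and satisfies Cram\'er's condition. For each $a$ there is $C$ such that, with probability $1-O(n^{-a})$, the bootstrap cdf is uniformly within $C/n$ of $\Phi+n^{-1/2}\hat q\phi$, where $\hat q$ is an even polynomial.

Under $N(0,I)$, the statistics $\hat\vartheta$ and $\hat\sigma$ are locally smooth functions of the sample moments of $X$ of degrees one to four, so this result applies. The even term cancels in the law of $|T^*|$. Thus the bootstrap critical value is within $C/n$ of $z$, with probability $1-O(n^{-2})$. The likelihood ratio of the sample under $P_n$ has second moment $e^{h^2}$. By the Cauchy--Schwarz inequality, the same bound holds with $P_n$-probability $1-O(n^{-1})$.

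Let $\epsilon=n^{-1/2}$, $y=\sqrt n\bar X\sim N((0,h)',I)$, and $S=\sqrt n(\hat\Omega-I)$. Here $\hat\Omega$ is the sample covariance of $X$, so $S$ is independent of $y$. The following expansions hold up to $\Ot(\epsilon^2)$, with probability $1-O(n^{-\infty})$. The first-order condition gives $\sqrt n\hat\vartheta=y_1+\epsilon(y_1-S_{12})y_2$. Also $\hat G_2'\hat W\hat G_2=1-\epsilon S_{11}$ and $\hat H_2=1-\epsilon S_{11}-\epsilon y_2$. Both $\hat\mu_2$ and the centered third sample moments are $\Ot(\epsilon)$. So the weight matrix term contributes $\Ot(\epsilon^2)$ to $\hat\sigma^2$, and $\hat\sigma=1+\epsilon S_{11}/2+\epsilon y_2$. With $R=(0,1)'$,
\[
T=y_1-\epsilon(S_{11}y_1/2+S_{12}y_2),\qquad V=y_2-\epsilon(y_1^2+S_{22}y_2)/2.
\]

Given $S$, change variables from $y$ to the right sides. The probability of any rectangle equals its Gaussian value, plus $\epsilon$ times a term linear in the perturbation, plus $\Ot(\epsilon^2)$. In particular, the remainders above and the error in the critical value cost $\Ot(\epsilon^2)$. Since $ES=O(\epsilon)$, the terms containing $S$ also average to $\Ot(\epsilon^2)$. Therefore
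\begin{align*}
&P_n(\{\vartheta\in CI^*_{MR}\}\cap\cA)-(1-\alpha)P_n(\cA)\\
&\qquad=E\big[(\one\{|y_1|\le z\}-1+\alpha)\,\Pi(h-\epsilon y_1^2/2)\big]+\Ot(\epsilon^2)
=\epsilon z\phi(z)\Pi'(h)+\Ot(\epsilon^2),
\end{align*}
because $\mathrm{Cov}(\one\{|y_1|\le z\},y_1^2)=-2z\phi(z)$. Divide by $P_n(\cA)=\Pi(h)+O(\epsilon)$, and note that $\Pi'(h)=\phi(\kappa+h)-\phi(\kappa-h)<0$. \qed

\medskip\noindent\textit{Proof of Proposition \ref{P2}.}
In this model $\vartheta=EX^b-\mathrm{Cov}(X^a,X^b)EX^a/\mathrm{Var}\,X^a$. Under $P_0$, the two variables are centered and uncorrelated, $\mathrm{Var}\,X^a=1$, and $E(X^a)^2X^b=4/5$. Expanding in $\lambda$ gives
\[
\vartheta(P_\lambda)=-\tfrac25\lambda^2+O(|\lambda|^3),\qquad\delta(P_\lambda)=|\lambda|+O(\lambda^2).
\]
Let $\lambda_n=\min(\delta_n/3,n^{-1/5})$ and $h_n=\sqrt n\lambda_n$. Every $\lambda\in[\lambda_n,2\lambda_n]$ is allowed in the infimum.

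Let $Y=\sqrt n\bar X^a$, and let $\hat s^2$ be the sample variance of $X^a$. For large $n$, $\cA=\{|Y/\hat s|\le\kappa\}$. Put $\mathcal Z(h)=E_{P_0}[e^{hY};\cA]$. We claim that
\begin{equation}
\mathcal Z(h)=(1+o(1))\,\phi(\kappa)e^{\kappa h}/h\quad\text{uniformly over }h\in[h_n,3h_n].\label{part}
\end{equation}
On $\cA$ we have $|hY-hY/\hat s|\le\kappa h|\hat s-1|$. This is $o(1)$ when $|\hat s-1|\le n^{-1/2}\log n$. By Hoeffding's inequality, $P_0(|\hat s-1|>t)\le Ce^{-nt^2/C}$, so the other samples contribute $O(n^{-\infty})e^{\kappa h}$. For centered iid variables with a finite third moment, the cdf of Student's statistic is uniformly within $O(n^{-1/2})$ of $\Phi$ (Bentkus and G\"otze, 1996). Integration by parts then gives
\[
E_{P_0}[e^{hY/\hat s};\cA]=\int_{-\kappa}^\kappa e^{hv}\phi(v)\,dv+O(n^{-1/2}e^{\kappa h}).
\]
Since $h\to\infty$ and $h=O(n^{3/10})$, this proves \eqref{part}.

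For $h=\sqrt n\lambda\in[h_n,2h_n]$ and any event $\mathcal F$, we have $P_\lambda(\mathcal F\mid\cA)=E_{P_0}[e^{hY};\mathcal F\cap\cA]/\mathcal Z(h)$. By the Cauchy--Schwarz inequality and \eqref{part},
\[
P_\lambda(\mathcal F\mid\cA)^2\le\frac{\mathcal Z(h_n)\mathcal Z(2h-h_n)}{\mathcal Z(h)^2}\,P_{\lambda_n}(\mathcal F\mid\cA)\le2P_{\lambda_n}(\mathcal F\mid\cA).
\]
Fix $k$ and take $k$ equally spaced values of $\lambda$ in $[\lambda_n,2\lambda_n]$. Their targets are at least $\lambda_n^2/(Ck)$ apart, which eventually exceeds $L/\sqrt n$. So the $k$ events $\{\vartheta(P_\lambda)\in I_n,\ \mathrm{length}(I_n)\le L/\sqrt n\}$ are disjoint, and one of them has $P_{\lambda_n}(\cdot\mid\cA)$-probability at most $1/k$. The infimum is thus eventually at most $\sqrt{2/k}$, and $k$ is arbitrary. \qed

\section*{References}
\begin{description}
\setlength{\itemsep}{0em}
\item[] Andrews, D. W. K., 2002. Higher-order improvements of a computationally attractive $k$-step bootstrap for extremum estimators. Econometrica 70, 119--162.
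\item[] Bai, Z. D., Rao, C. R., 1991. Edgeworth expansion of a function of sample means. Annals of Statistics 19, 1295--1315.
\item[] Bentkus, V., G\"otze, F., 1996. The Berry--Esseen bound for Student's statistic. Annals of Probability 24, 491--503.
\item[] Bhattacharya, R. N., Ghosh, J. K., 1978. On the validity of the formal Edgeworth expansion. Annals of Statistics 6, 434--451.
\item[] de Chaisemartin, C., D'Haultf\oe uille, X., 2024. Is inference conditional on not rejecting a pre-test less reliable than unconditional inference? Working paper.
\item[] Efron, B., Hinkley, D. V., 1978. Assessing the accuracy of the maximum likelihood estimator: observed versus expected Fisher information. Biometrika 65, 457--483.
\item[] Fithian, W., Sun, D., Taylor, J., 2014. Optimal inference after model selection. arXiv:1410.2597.
\item[] Gasser, T., M\"uller, H.-G., 1979. Kernel estimation of regression functions. Lecture Notes in Mathematics 757, 23--68.
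\item[] Guggenberger, P., Kumar, G., 2012. On the size distortion of tests after an overidentifying restrictions pretest. Journal of Applied Econometrics 27, 1138--1160.
\item[] Hall, A. R., Inoue, A., 2003. The large sample behaviour of the generalized method of moments estimator in misspecified models. Journal of Econometrics 114, 361--394.
\item[] Hall, P., 1983. Inverting an Edgeworth expansion. Annals of Statistics 11, 569--576.
\item[] Hall, P., 1992. The Bootstrap and Edgeworth Expansion. New York: Springer.
\item[] Hall, P., Horowitz, J. L., 1996. Bootstrap critical values for tests based on generalized-method-of-moments estimators. Econometrica 64, 891--916.
\item[] Hall, P., Martin, M. A., 1988. On bootstrap resampling and iteration. Biometrika 75, 661--671.
\item[] Hansen, B. E., Lee, S., 2021. Inference for iterated GMM under misspecification. Econometrica 89, 1419--1447.
\item[] Hansen, L. P., 1982. Large sample properties of generalized method of moments estimators. Econometrica 50, 1029--1054.
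\item[] Hwang, J., Kang, B., Lee, S., 2022. A doubly corrected robust variance estimator for linear GMM. Journal of Econometrics 229, 276--298.
\item[] Kang, B., 2026. Efficient GMM and weighting matrix under misspecification. arXiv:2605.04961.
\item[] Kitamura, Y., Stutzer, M., 1997. An information-theoretic alternative to generalized method of moments estimation. Econometrica 65, 861--874.
\item[] Kivaranovic, D., Leeb, H., 2021. On the length of post-model-selection confidence intervals conditional on polyhedral constraints. Journal of the American Statistical Association 116, 845--857.
\item[] Lee, S., 2014. Asymptotic refinements of a misspecification-robust bootstrap for generalized method of moments estimators. Journal of Econometrics 178, 398--413. arXiv:1806.01450.
\item[] Lee, S., 2016. Asymptotic refinements of a misspecification-robust bootstrap for GEL estimators. Journal of Econometrics 192, 86--104.
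\item[] Panigrahi, S., 2018. Carving model-free inference. arXiv:1811.03142.
\item[] Terada, Y., Shimodaira, H., 2017. Selective inference for the problem of regions via multiscale bootstrap. arXiv:1711.00949.
\item[] Wang, Y., Panigrahi, S., He, X., 2024. Asymptotically-exact selective inference for quantile regression. arXiv:2404.03059.
\item[] Withers, C. S., 1983. Expansions for the distribution and quantiles of a regular functional of the empirical distribution with applications to nonparametric confidence intervals. Annals of Statistics 11, 577--587.
\end{description}

\end{document}
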